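\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mx}{\mathsf{MAX}}
\newcommand{\all}{\mathsf{ALL}}
\newcommand{\hall}{\mathsf{HALL}}
\newcommand{\CUSUM}{\mathsf{CUSUM}}
\newcommand{\add}{\mathsf{SADD}}
\newcommand{\tfa}{\mathsf{ARL2FA}}
\newcommand{\pfi}{\mathsf{PFI}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{A Short Proof of the Delay Bound for Distributed Event
Detection/Isolation in Large Extent Wireless Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An event in a large extent sensor network is sensed only by nearby nodes.
Premkumar, Kumar and Kuri proposed three procedures ($\mx$, $\all$ and
$\hall$) that detect and locate such an event by fusing local $\CUSUM$s.
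Their main theorem bounds the worst mean delay ($\add$) when the average
run length to false alarm ($\tfa$) must be at least $\gamma$ and the
probability of false isolation ($\pfi$) at most $\alpha$. We give a short,
self-contained proof. {\em Two elementary estimates at a deterministic
time, one for an early alarm and one for a late alarm, control all three
performance measures, for all three procedures and both sensing models.}
No renewal theory or first passage asymptotics are needed. The resulting
bounds hold at every threshold, and their exponents are at least as good
as the original ones.
\end{abstract}

\begin{IEEEkeywords}
Change detection and isolation, CUSUM, distributed detection, sensor
networks.
\end{IEEEkeywords}

\section{Introduction}
When a sensor network monitors a large region, a leak or a crack changes
the observations of only a few nodes, by amounts that depend on its
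unknown position. The network has to raise an alarm quickly and say where
the event is. In the procedures of Premkumar, Kumar and Kuri \cite{pkk},
each node runs Page's $\CUSUM$ \cite{page}, and an alarm is raised when
the nodes covering some subregion all report a change. The main theorem of
\cite{pkk} says that $\tfa\ge\gamma$ and $\pfi\le\alpha$ can be achieved
with
\begin{equation}\label{eq:main}
\add\ \le\ \frac1I\max\left\{\frac{\ln\gamma}{a},
\frac{\ln(1/\alpha)}{b}\right\}(1+o(1))
\qquad\text{as }\min\{\gamma,1/\alpha\}\to\infty .
\end{equation}
Here $I$ is the Kullback--Leibler divergence at the edge of a sensor's
detection range, and $a$ and $b$ are explicit exponents. {\em Our aim is
to prove \eqref{eq:main}, and the three performance bounds behind it, from
Markov's inequality and the union bound.}

\subsection{Discussion of Related Literature}
Nikiforov \cite{nikiforov} and Tartakovsky \cite{tartakovsky} obtained
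asymptotically optimal centralised procedures under constraints of this
kind. For networks in which every node sees the change, $\mx$ is due to
Tartakovsky and Veeravalli \cite{tv}, and $\all$ to Mei \cite{mei}.

The only proof of \eqref{eq:main} that we know is the one in \cite{pkk},
which has three separate parts. The $\tfa$ bound extracts disjoint subsets
from the overlapping sensor sets to gain independence. The $\pfi$ bound
conditions on the time at which the correct sensor set stops, and uses
asymptotics for the higher moments of that time. It is carried out in six
cases, with an additional series estimate for the path loss model. The
$\add$ bound is imported from \cite[Theorem~3]{mei} by a conditioning
argument. That theorem in turn rests on estimates of first passage and
last exit times of random walks (see \cite[Section~8]{bv}, which follows
its outline).

Banerjee and Fellouris \cite{bf} and Fellouris, Bayraktar and Lai
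\cite{fbl} analysed the related rules that stop when a given number of
local $\CUSUM$s have crossed a threshold. The treatment in
\cite[Section~3]{fbl} is the closest later work. It allows general
densities, and bounds the delay through a reduction to the worst change
time and a limit theorem for the simultaneous passage of several random
walks. It does not deal with isolation or distance dependent sensing.

Our tools are known. Inequality \eqref{eq:tail} below is Lundberg's, and
its proof by induction is the one familiar from Kingman's work on queues
\cite{kingman}. The case $\lambda=1$ is combined with a union bound over
time in \cite{pkk} and \cite{fbl}, and the last step of
Appendix~\ref{app:tfa} appears in the proof of \cite[Lemma~4]{fbl}. The
positive root of a cumulant generating function is used for a mismatched
$\CUSUM$ in \cite[Lemma~1]{pkk}, and for misidentification by Warner and
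Fellouris \cite{wf}. Huang and Veeravalli \cite{hv} bound the probability
of late detection in a single stream by a Chernoff argument like that of
our Lemma~\ref{lem:late}.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We bound the {\em tail} of the delay first, by inspecting the
statistics in a single slot. Summing this tail gives $\add$, and
evaluating it at one deadline gives the main step for $\pfi$. This one
estimate replaces Mei's theorem, the conditioning arguments and the moment
asymptotics.
\item A second estimate covers both false alarms and alarms from distant
sensors. It replaces the disjoint subsets and the series estimate, and the
six $\pfi$ cases become one.
\item The shorter argument loses less. For $\all$, the false alarm
exponent becomes that of the centralised procedure. In the path loss
model, the false isolation exponent is at least doubled.
\end{enumerate}

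\section{System Model}
The model is that of \cite{pkk}.

\subsection{Event and Measurement Model}
Sensors $s=1,\dots,n$ are placed at points $\ell^{(s)}$ of a region
$\cA\subset\mathbb R^2$. An event of strength $h_e>0$ begins at an unknown
time $T\in\{1,2,\dots\}$ and place $\ell\in\cA$, and persists. In slot
$k\ge1$, sensor $s$ observes
\[
X_k^{(s)}=h_e\,\rho(\|\ell^{(s)}-\ell\|)\,\mathbf 1\{k\ge T\}+W_k^{(s)},
\]
where $\rho\ge0$ is non-increasing and the $W_k^{(s)}$ are independent
Gaussian variables with mean $0$ and variance $\sigma^2$. We write
$\PP_T^\ell$ and $\EE_T^\ell$ for probability and expectation in this
model, and $\PP_\infty$ and $\EE_\infty$ when no event occurs.

\subsection{Detection and Influence Regions}
Fix a {\em detection range} $r_{\rm d}$ with $\mu:=h_e\rho(r_{\rm d})>0$.
For each point of $\cA$, the set of sensors within distance $r_{\rm d}$ is
assumed to be non-empty. Let $\cN_1,\dots,\cN_N$ be the distinct sets that
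arise, and let $\cA_i$ consist of the points whose set is $\cN_i$.

Fix also $\omega\in(0,1]$ and an {\em influence range}
$r_{\rm i}\ge r_{\rm d}$ such that
\begin{equation}\label{eq:influence}
2\rho(d)\le(1-\omega)\rho(r_{\rm d})\qquad\text{for all }d>r_{\rm i}.
\end{equation}
In the Boolean model, $\rho(d)=\mathbf 1\{d\le r_{\rm d}\}$,
$r_{\rm i}=r_{\rm d}$ and $\omega=1$. In the path loss model, $\rho$
decays as a power of $d$, $\omega$ is the design parameter
$\underline\omega_0$ of \cite{pkk}, and \eqref{eq:influence} holds by the
definition of $r_{\rm i}$ there. We need not distinguish the two models in
any proof.

Let $\cN(\ell):=\{s:\|\ell^{(s)}-\ell\|\le r_{\rm i}\}$. An alarm from
$\cN_j$ locates the event within distance $r_{\rm i}$ of every sensor of
$\cN_j$. We therefore call $(\ell,j)$ a {\em false pair} if
$\cN_j\not\subseteq\cN(\ell)$. Define the positive integers
\[
a^*:=\min_j|\cN_j|,\qquad
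m:=\min_{(\ell,j)\text{ false}}|\cN_j\setminus\cN(\ell)| .
\]
If there is no false pair, false isolation is impossible and all terms
involving $\alpha$ are to be omitted.

\subsection{Local Change Detectors}
Each sensor runs the $\CUSUM$ designed for a change of mean from $0$ to
$\mu$:
\[
C_0^{(s)}=0,\qquad C_k^{(s)}=\bigl(C_{k-1}^{(s)}+Z_k^{(s)}\bigr)^+,\qquad
Z_k^{(s)}=\frac{\mu}{\sigma^2}\Bigl(X_k^{(s)}-\frac\mu2\Bigr).
\]
Put $I:=\mu^2/(2\sigma^2)$. If $X_k^{(s)}$ has mean $\nu$, then
$Z_k^{(s)}$ is Gaussian with mean $I(2\nu/\mu-1)$ and variance $2I$, so
\begin{equation}\label{eq:mgf}
\EE\,e^{\lambda Z_k^{(s)}}
=\exp\bigl(I\lambda(\lambda-1+2\nu/\mu)\bigr),\qquad\lambda\in\mathbb R .
\end{equation}
The cases $\nu=0$, $2\nu\le(1-\omega)\mu$ and $\nu\ge\mu$ give,
respectively,
\begin{align}
\EE_\infty\,e^{Z_k^{(s)}}&=1
&&\text{for all }s,\label{eq:null}\\
\EE_1^\ell\,e^{\omega Z_k^{(s)}}&\le1
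&&\text{for }s\notin\cN(\ell),\label{eq:far}\\
\EE_T^\ell\,e^{-\theta Z_k^{(s)}}&\le e^{-\theta(1-\theta)I}
&&\text{for }\ell\in\cA_i,\ s\in\cN_i,\ k\ge T,\ 0<\theta<1.
\label{eq:near}
\end{align}

\section{Problem Formulation}
A procedure consists of a stopping time $\tau$ and the index $L$ of the
sensor set to which the alarm is attributed. As in \cite{pkk}, its
performance is measured by
\begin{gather*}
\tfa(\tau):=\EE_\infty[\tau],\qquad
\pfi(\tau):=\sup_{(\ell,j)\text{ false}}\PP_1^\ell\{L=j\},\\
\add(\tau):=\sup_{\ell\in\cA}\ \sup_{T\ge1}\
\EE_T^\ell[\tau-T\mid\tau\ge T].
\end{gather*}
The goal is a small $\add$ subject to $\tfa\ge\gamma$ and $\pfi\le\alpha$.

For the Boolean model, the benchmark is Nikiforov's asymptotically optimal
centralised procedure \cite{nikiforov}. As computed in
\cite[Section~IV-G]{pkk}, it satisfies \eqref{eq:main} with $a=a^*$ and
$b=b^*:=\min_{i\ne j}|\cN_i\,\triangle\,\cN_j|$. We use this fact only for
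comparison.

\section{Distributed Change Detection/Isolation Procedures}

\subsection{The $\mx$, $\all$ and $\hall$ Procedures}
Fix a threshold $c>0$. The local decision $D_k^{(s)}$ starts at $0$ and is
set to $1$ whenever $C_k^{(s)}\ge c$. Under $\all$ it returns to $0$ when
the statistic falls below $c$. Under $\hall$ it returns to $0$ when the
statistic reaches $0$. Under $\mx$ it never returns to $0$. In each case,
\[
\tau_j:=\inf\{k:D_k^{(s)}=1\text{ for all }s\in\cN_j\},\qquad
\tau:=\min_j\tau_j,
\]
and $L$ is any index with $\tau_L=\tau$. All three rules satisfy
\begin{equation}\label{eq:sandwich}
C_k^{(s)}\ge c\quad\Longrightarrow\quad D_k^{(s)}=1
\quad\Longrightarrow\quad\max_{1\le l\le k}C_l^{(s)}\ge c .
\end{equation}
Unless a procedure is named, each statement below applies to all three.
Our exponents are
\begin{equation}\label{eq:ab}
a:=\begin{cases}1&\text{for $\mx$ and $\hall$},\\
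a^*&\text{for $\all$},\end{cases}
\qquad\qquad b:=m\omega .
\end{equation}

\subsection{Early and Late Alarms}

\begin{lemma}[Early alarm]\label{lem:early}
Let $\PP$ be $\PP_\infty$ or $\PP_1^\ell$, and let $\lambda>0$. Suppose
that $\cN_j$ contains $q\ge1$ sensors $s$ with
$\EE\,e^{\lambda Z_k^{(s)}}\le1$ for all $k$. Then, for every integer
$t\ge0$,
\[
\PP\{\tau_j\le t\}\le t^q e^{-q\lambda c}.
\]
For $\all$, the factor $t^q$ can be replaced by $t$.
\end{lemma}
\begin{IEEEproof}
For each of these sensors we show, by induction on $k$, that
\begin{equation}\label{eq:tail}
\PP\{C_k\ge x\}\le e^{-\lambda x}\qquad\text{for all real }x .
\end{equation}
This is trivial if $k=0$ or $x\le0$. Otherwise, since $Z_k$ is independent
of $C_{k-1}$,
\[
\PP\{C_k\ge x\}=\PP\{C_{k-1}\ge x-Z_k\}
\le\EE\,e^{-\lambda(x-Z_k)}\le e^{-\lambda x}.
\]
If $\tau_j\le t$, then by \eqref{eq:sandwich} each of the $q$ sensors has
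$C_k\ge c$ in some slot $k\in\{1,\dots,t\}$. There are $t^q$ choices of
these slots. Since the sensors are independent, each choice has
probability at most $e^{-q\lambda c}$. For $\all$, the slots can all be
taken equal to $\tau_j$, which leaves $t$ choices.
\end{IEEEproof}

\begin{lemma}[Late alarm]\label{lem:late}
For all $\ell\in\cA$, $0<\theta<1$ and integers $T,t\ge1$,
\[
\PP_T^\ell\{\tau-T\ge t\mid\tau\ge T\}
\le n\,e^{\theta c-\theta(1-\theta)It}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\ell\in\cA_i$ and $S^{(s)}:=Z_T^{(s)}+\dots+Z_{T+t-1}^{(s)}$. The
$\CUSUM$ recursion gives $C_{T+t-1}^{(s)}\ge S^{(s)}$. If $\tau-T\ge t$,
some $s\in\cN_i$ has local decision $0$ in slot $T+t-1$, and so
$S^{(s)}<c$ by \eqref{eq:sandwich}. The event $\{\tau\ge T\}$ depends only
on observations before slot $T$, so it is independent of the sums
$S^{(s)}$. By Markov's inequality and \eqref{eq:near}, the conditional
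probability is therefore at most
\[
\sum_{s\in\cN_i}\PP_T^\ell\{S^{(s)}<c\}
\le\sum_{s\in\cN_i}e^{\theta c}\,\EE_T^\ell\,e^{-\theta S^{(s)}}
\le n\,e^{\theta c-\theta(1-\theta)It},
\]
as claimed.
\end{IEEEproof}

\subsection{Average Run Length to False Alarm ($\tfa$)}
\begin{theorem}\label{thm:tfa}
For every $c>0$, $\ \tfa(\tau)\ge e^{ac}/(2N)$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:early} is summed over the sensor sets in
Appendix~\ref{app:tfa}.
\end{IEEEproof}

\subsection{Probability of False Isolation ($\pfi$)}
\begin{theorem}\label{thm:pfi}
For every $c>0$,
$\ \pfi(\tau)\le\bigl(n+\lceil(4m+2)c/I\rceil^m\bigr)\,e^{-bc}$.
\end{theorem}
\begin{IEEEproof}
The two lemmas are applied at a common deadline in
Appendix~\ref{app:pfi}.
\end{IEEEproof}

\subsection{Supremum Average Detection Delay ($\add$)}
\begin{theorem}\label{thm:add}
For every $c>0$ and $0<\theta<1$,
\[
\add(\tau)\le\frac{c+(1+\ln n)/\theta}{(1-\theta)I}.
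\]
In particular, $\theta=c^{-1/2}$ gives $\add(\tau)\le c/I+O(\sqrt c\,)$ as
$c\to\infty$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:late} is summed over $t$ in Appendix~\ref{app:add}.
\end{IEEEproof}

\subsection{Asymptotic Upper Bound on $\add$}
\begin{theorem}[Main theorem]\label{thm:main}
Let $a$ and $b$ be given by \eqref{eq:ab}, or be any smaller positive
constants. Put
\[
c_0:=\max\left\{\frac{\ln\gamma}{a},\frac{\ln(1/\alpha)}{b}\right\},
\qquad c:=c_0+\sqrt{c_0}.
\]
With this threshold, $\tfa(\tau)\ge\gamma$ and $\pfi(\tau)\le\alpha$
whenever $\min\{\gamma,1/\alpha\}$ is large enough, and \eqref{eq:main}
holds.
\end{theorem}
\begin{IEEEproof}
We have $c_0\to\infty$, $e^{ac_0}\ge\gamma$ and $e^{-bc_0}\le\alpha$.
Theorems~\ref{thm:tfa} and~\ref{thm:pfi} give
\[
\frac{\tfa(\tau)}{\gamma}\ge\frac{e^{a\sqrt{c_0}}}{2N}\to\infty,\qquad
\frac{\pfi(\tau)}{\alpha}\le O(c_0^m)\,e^{-b\sqrt{c_0}}\to0 .
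\]
Theorem~\ref{thm:add} gives $\add(\tau)\le c_0/I+O(\sqrt{c_0}\,)$, which
implies \eqref{eq:main}.
\end{IEEEproof}

These results contain those of \cite{pkk}. Theorems~2 and~3 there state
that $\tfa\ge e^{a'c}(1+o(1))$ and $\pfi\le B^{-1}e^{-b'c}(1+o(1))$ for a
constant $B>0$. Together with $\add\le(c/I)(1+o(1))$, they yield
\eqref{eq:main} with the exponents $a'$ and $b'$, provided these are
positive. The exponents are
\[
\begin{array}{lll}
a'=1-\delta,&b'=m\xi\omega/2-(1+\bar m)/n&\text{for $\mx$ and $\hall$},\\[2pt]
a'=m_0-\delta,&b'=m\xi\omega/2-1/n&\text{for $\all$}.
\end{array}
\]
Here $\delta>0$ is arbitrary, $\xi=2$ in the Boolean model, $\xi=1$ in the
path loss model, and $\bar m$ is the maximum of
$|\cN_j\setminus\cN(\ell)|$ over false pairs. The integer $m_0$ is the
minimum, over the inclusion-minimal sets $\cN_j$, of the number of sensors
of $\cN_j$ that lie in no other inclusion-minimal set.

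A set of size $a^*$ is inclusion-minimal, so $m_0\le a^*$. Hence $a'<a$
and $b'<b$ in every case, however small the subtracted terms are. The
strict inequalities absorb the prefactors in Theorems~\ref{thm:tfa}
and~\ref{thm:pfi}, and all four statements follow. In the Boolean model,
Theorem~\ref{thm:main} has the same scaling in $\ln\gamma$ and
$\ln(1/\alpha)$ as the centralised benchmark. For $\all$, it also has the
same coefficient of $\ln\gamma$.

The following two remarks are not used in the proof.

\medskip\noindent
{\bf Remark 1:} The ordering
$\add(\tau^{\mx})\le\add(\tau^{\hall})\le\add(\tau^{\all})$ is also
recorded in \cite{pkk}. To see it, reset all statistics and decisions to
$0$ just before slot $T$. Each rule updates $(C,D)$ monotonically, so on
$\{\tau\ge T\}$ the reset can only postpone the alarm. The delay after the
reset is independent of the past and has the law of $\tau-1$ under
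$\PP_1^\ell$. Thus $T=1$ is the worst change time, and there the pathwise
inequalities $\tau^{\mx}\le\tau^{\hall}\le\tau^{\all}$ apply.

\medskip\noindent
{\bf Remark 2:} Theorem~\ref{thm:main} holds with $a=a^*$ for $\hall$ as
well. Let $r=\lceil4c/I\rceil$. Suppose that $D_k=1$ at some sensor, and
let $k-v$ be the last zero of its statistic before $k$. If $v\le r$, the
statistic was at least $c$ in one of the last $r$ slots. If $v>r$, we use
that the last $v$ increments have a positive sum. For fixed $v$, this has
$\PP_\infty$-probability at most $e^{-Iv/4}$, by Markov's inequality and
\eqref{eq:mgf} with $\lambda=1/2$. With \eqref{eq:tail}, we get
\[
\PP_\infty\{D_k=1\}\le re^{-c}+\sum_{v>r}e^{-Iv/4}\le(r+4/I)\,e^{-c}.
\]
By independence of the sensors, Appendix~\ref{app:tfa} now applies with
$p=N(r+4/I)^{a^*}e^{-a^*c}$. The term $\sqrt{c_0}$ in the threshold
absorbs the polynomial factor.

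\section{Numerical Results}
We illustrate the exponents on the seven-node Boolean example of
\cite[Section~V]{pkk}. Its inclusion-minimal sets are $\{1,3,4\}$,
$\{1,2,4\}$, $\{2,4,5\}$, $\{4,5,7\}$, $\{4,6,7\}$ and $\{3,4,6\}$. Every
sensor lies in at least two of them. Hence $m_0=0$ and the exponent
$m_0-\delta$ gives no information, whereas $a^*=3$.

In the simulations of \cite[Table~I]{pkk}, raising $\tfa$ from $10^3$ to
$10^5$ requires raising $c$ by $4.59$ for $\mx$, by $1.83$ for $\hall$ and
by $1.55$ for $\all$. The slopes of $\ln\tfa$ against $c$ are thus $1.00$,
$2.52$ and $2.97$. The exponents proved here are $1$, $3$ (with the
polynomial loss of Remark~2) and $3$.

\section{Conclusion}
The guarantees of \cite{pkk} follow from two facts. A sensor far from any
event is exponentially unlikely to be above the threshold in a given slot.
A sensor near the event is exponentially unlikely to be below it in a slot
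well after $T+c/I$. Both are statements about a fixed slot, so the three
procedures can be treated together through \eqref{eq:sandwich}.

\appendices
\section{Proof of Theorem~\ref{thm:tfa}}\label{app:tfa}
By \eqref{eq:null}, Lemma~\ref{lem:early} applies to every $\cN_j$ with
$\lambda=1$ and $q=a$. For each procedure it gives
$\PP_\infty\{\tau_j\le t\}\le te^{-ac}$. So
$\PP_\infty\{\tau\le t\}\le pt$ with $p:=Ne^{-ac}$, and
\[
\EE_\infty[\tau]=\sum_{t\ge0}\PP_\infty\{\tau>t\}
\ge\sum_{t\ge0}(1-pt)^+\ge\int_0^\infty(1-px)^+\,dx=\frac1{2p}.
\]

\section{Proof of Theorem~\ref{thm:pfi}}\label{app:pfi}
Fix a false pair $(\ell,j)$ and the deadline $t:=\lceil(4m+2)c/I\rceil$.
If $L=j$, then $\tau=\tau_j$, so either $\tau>t$ or $\tau_j\le t$. Bound
the first event by Lemma~\ref{lem:late} with $T=1$ and $\theta=1/2$. At
least $m$ sensors of $\cN_j$ satisfy \eqref{eq:far}, so
Lemma~\ref{lem:early} bounds the second with $\lambda=\omega$ and $q=m$.
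Since $b=m\omega\le m$,
\[
\PP_1^\ell\{L=j\}\le n\,e^{c/2-It/4}+t^me^{-m\omega c}
\le n\,e^{-mc}+t^me^{-bc}\le(n+t^m)\,e^{-bc}.
\]

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}
Put $u:=\theta c+\ln n$ and $v:=\theta(1-\theta)I$. By
Lemma~\ref{lem:late}, for every $\ell$ and $T$,
\[
\EE_T^\ell[\tau-T\mid\tau\ge T]\le\sum_{t\ge1}\min\{1,e^{u-vt}\}
\le\int_0^\infty\min\{1,e^{u-vx}\}\,dx=\frac{u+1}{v},
\]
which is the stated bound.

\end{document}
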